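\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[font=small]{caption}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\that}{\hat\theta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Unif}{\mathrm{U}(0,1)}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Which posterior predictive checks identify the learning rate?\\[0.25em]
All limit laws, a sharp power envelope,\\ and the level one half}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
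\maketitle

\begin{abstract}
A posterior predictive check (PPC) can set the learning rate $\eta$ of a tempered posterior, by returning the
smallest $\eta$ that survives a test at level $\alpha$. \citet{le2026} showed that the log-likelihood check is
degenerate in Gaussian linear models. This paper treats all discrepancies at once, in models whose deviance has a
$\chi^2_d$ limit. The possible limit laws of the curve $\eta\mapsto p(\eta)$ are characterised exactly. If $\eta_0$
is the correct rate, the largest limiting probability with which a check can reject $\eta<\eta_0$ is
$\min\{1,\alpha/F_d(\eta/\eta_0)\}$, where $F_d$ is the $F_{d,d}$ distribution function. This covers every
discrepancy when the model is correct and, under misspecification, every discrepancy that is calibrated at the true
parameter. Hence \emph{a check can identify the learning rate only at level $\alpha=1/2$}. At that level a
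self-normalised score discrepancy does identify it, also under misspecification. In regular models, discrepancies
that omit the parameter are blind to tempering: at every $\eta$ their limit laws are exactly the sub-uniform laws.
Finally, in Gaussian regression with an arbitrary Gaussian prior, levels other than $1/2$ can succeed if and only
if the effective dimension diverges.
\end{abstract}

\section{Introduction}
Raising the likelihood to a power $\eta$ is a standard response to misspecification
\citep{bissiri2016,grunwald2017}. The usual rules for choosing $\eta$ need repeated fits or estimates of
information matrices \citep{holmes2017,lyddon2019,syring2019,luo2026}. \citet{zafar2024} proposed instead to lower
$\eta$ until a log-likelihood PPC rejects at level $0.10$, and asked to which models this approach extends.
\citet{le2026} found a class to which it does not. In Gaussian linear models with flat or reference priors, the
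$p$-value is free of $\eta$ or free of the data.

That result concerns one discrepancy in one family. It leaves open whether the fault lies with the model, the
prior, the discrepancy or the rule itself. The question addressed here is therefore: \emph{with complete freedom to
design the discrepancy, how much can a PPC learn about the learning rate?} The answer has four parts.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:all} describes all limit laws of the $p$-value curve. They depend on the model only
through its dimension, and not on the prior. The description gives the exact power envelope and the exact best
probability of correct selection, and it forces $\alpha=1/2$. For example, take a correct model with at most twenty
parameters, $\alpha=0.10$ and the grid $\{0.1,\dots,1\}$. No discrepancy selects $\eta=1$ with limiting probability
above $0.25$.
\item[(ii)] For discrepancies that depend on the data alone, the set of limit laws is the same at every $\eta$
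(Theorem~\ref{thm:stat}).
\item[(iii)] At level $1/2$, an explicit check built from likelihood gradients recovers the calibrating rate in
regular misspecified models (Theorem~\ref{thm:score}).
\item[(iv)] For Gaussian regression of any dimension with any Gaussian prior, two trace conditions decide whether
some check, or some data-only check, works at another level (Theorem~\ref{thm:gauss}).
\end{enumerate}

The closest earlier results are for $\eta=1$. \citet{meng1994} proved that, under the prior predictive law, a PPC
$p$-value is \emph{sub-uniform}, that is, smaller than $\Unif$ in convex order. It follows that
$\Prob(p\le\alpha)\le2\alpha$. \citet{rdl2015} showed that every sub-uniform law arises in some specially
constructed model. Theorem~\ref{thm:all} extends this characterisation to the whole tempering path, and realises
every admissible law within any given model that meets its conditions. The large-sample theories of
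\citet{robins2000} and \citet{hjort2006} treat asymptotically normal discrepancies and continuous functions of the
normalised estimation error. Here the discrepancy need only be measurable, and it may change arbitrarily with the
sample size.

\section{The PPC selector with a general discrepancy}\label{sec:setup}
At sample size $n$, the model assigns to the data $y$ a law $P_\theta$ with density $f_\theta$. The prior $\pi$ is
proper, and the tempered posteriors $\pi_\eta(d\theta\mid y)\propto f_\theta(y)^\eta\pi(d\theta)$ are assumed to
exist. A \emph{check} is any sequence of measurable real discrepancies $D_n(y,\theta)$. With a replicate
$y'\sim P_\theta$, put
\begin{align}
u_n(y,\theta)&=P_\theta\{D_n(y',\theta)>D_n(y,\theta)\}+\tfrac12P_\theta\{D_n(y',\theta)=D_n(y,\theta)\},
\label{eq:u}\\
p_n(\eta)&=\int u_n(y,\theta)\,\pi_\eta(d\theta\mid y).\label{eq:p}
\end{align}
This is the $p$-value of \citet{meng1994} and \citet{gelman1996}, with ties split evenly. Counting ties in full
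only increases it, so the upper bounds on rejection below hold for that convention too. On a finite grid $\G$ the
selector is
\[
\eta^\star=\min\{\eta\in\G:p_n(\eta)\ge\alpha\},\qquad 0<\alpha<1 .
\]
A check \emph{identifies $\eta_0$ at level $\alpha$} if the probability of $\{p_n(\eta)<\alpha\}$ tends to $1$ for
every $\eta<\eta_0$ and to $0$ for every $\eta>\eta_0$. On any grid that avoids $\eta_0$, the selector then returns
the first point above $\eta_0$ with probability tending to one.

\paragraph{The correct learning rate.} Let the true parameter $\theta$ have a fixed law $w$, and let $y$ given
$\theta$ have any law, not necessarily $P_\theta$. Write $\Prob$ and $\E$ for the joint law and its expectation,
and $w(\cdot\mid y)$ for the true conditional law of $\theta$. The rate $\eta_0$ is \emph{correct} if
\begin{equation}\tag{C}
\E\,\|w(\cdot\mid y)-\pi_{\eta_0}(\cdot\mid y)\|_1\to0 .
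\end{equation}
For instance, if $w=\pi$ and a Gaussian linear model understates the variance by a factor $r$, then (C) holds
exactly with $\eta_0=1/r$. The next lemma shows that $\eta_0=1$ for a correct model, whether or not the prior is
right.

\begin{lemma}\label{lem:model}
Let $y\mid\theta\sim P_\theta$. Suppose that $P_\theta$ depends on $\theta$ only through a consistently estimable
quantity $\tau(\theta)$ in a separable metric space. If $dw=g(\tau)\,d\pi$, then \textup{(C)} holds with $\eta_0=1$.
\end{lemma}
\begin{proof}
Let $\E_\pi$ refer to $\theta\sim\pi$, $y\sim P_\theta$, and let $\hat\tau$ be consistent. By Bayes' formula the
quantity in (C) equals $\E_\pi|g(\tau)-\E_\pi[g(\tau)\mid y]|$. For bounded continuous $h$, this is at most
$2\E_\pi|g(\tau)-h(\hat\tau)|$, which tends to $2\E_\pi|g(\tau)-h(\tau)|$. The last quantity can be made arbitrarily
small.
\end{proof}

For i.i.d.\ data on a Polish space such a $\tau$ always exists, namely the law of one observation. The parameter
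itself need not be identifiable.

\paragraph{Valid checks.} Define $U_n$ as in \eqref{eq:u}, with the factor $\frac12$ replaced by an independent
uniform variable. Then $U_n$ is the classical $p$-value at the true parameter, and $\E[U_n\mid y,\theta]=u_n$. Call
the check \emph{valid} if $U_n\Rightarrow\Unif$ under $\Prob$. When the model is correct, $U_n$ is exactly uniform,
so \emph{every check is valid}. Under misspecification, validity excludes discrepancies that would be miscalibrated
even if the parameter were known.

\paragraph{Conditions on the model.} Let $R_n(y,\theta)=2\{c_n(y)-\log f_\theta(y)\}$ be the deviance, where the
centring $c_n$ is usually the maximised log-likelihood. The main assumption is the posterior form of Wilks'
theorem.
\begin{itemize}
\item[(W)] For some $d>0$ and every $\eta>0$, the law of $R_n(y,\cdot)$ under $\pi_\eta(\cdot\mid y)$ converges
weakly, in probability, to that of $\chi^2_d/\eta$.
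\end{itemize}
In regular $d$-parameter models, correct or not, (W) follows from the Bernstein--von Mises theorem and the
quadratic expansion of the log-likelihood \citep{kleijn2012,miller2021}. It also holds in some non-regular models,
such as $\mathrm U(0,\theta)$ with $d=2$. The constructions, but not the upper bounds, need a pivot as well.
\begin{itemize}
\item[(P)] There are $V_n(y)\in[0,1]$ and $S_n(y,\theta)$ such that $(V_n,S_n)\Rightarrow\Unif\otimes\chi^2_d$ under
$P_\theta$, for $w$-almost every $\theta$. Under $\Prob$, $V_n\Rightarrow\Unif$ and $S_n-\eta_0R_n\to0$ in
probability.
\end{itemize}
For a correct model one takes $S_n=R_n$ and uses Wilks' theorem. Section~\ref{sec:score} gives a choice for
misspecified models. For non-degenerate i.i.d.\ data and permutation-symmetric $S_n$, a suitable $V_n$ always
exists, by the device of \citet{vonneumann1951}. Fix a measurable order on the sample space, and let each pair
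$(y_{2i-1},y_{2i})$ with unequal entries supply one binary digit of $V_n$, according to which entry is larger.
Given the unordered pairs, which determine $S_n$, these digits are independent and fair, and their number tends to
infinity.

\paragraph{Two tools.} Throughout, $R\sim\chi^2_d$ has distribution function $G$, and $F_d$ is the distribution
function of the ratio of two independent copies of $R$. Thus $F_d(1)=\frac12$ and $F_d(1/t)=1-F_d(t)$. The density
of the law of $R/t$ with respect to that of $R$ is
\[
L_t(r)=t^{d/2}e^{(1-t)r/2}.
\]

\begin{lemma}\label{lem:rearr}
If $X\ge0$ and $U\sim\Unif$ are defined on one space, and $X'$ is an independent copy of $X$, then
$\E[XU]\ge\frac12\E\min(X,X')$.
\end{lemma}
\begin{proof}
For any event $A$, $\E[U\one_A]\ge\int_0^{\Prob(A)}u\,du=\Prob(A)^2/2$. Take $A=\{X>x\}$ and integrate over $x>0$.
\end{proof}

\begin{lemma}\label{lem:tilt}
Assume \textup{(C)} and \textup{(W)}, and put $t=\eta/\eta_0$. For each $\epsilon\in(0,1)$ there is a bounded
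continuous $\lambda$, with $0\le\lambda\le L_t$ and $\E\lambda(R)\ge1-\epsilon$, such that
\[
\limsup_n\Big|\E\int g_n(y,\vartheta)\,\pi_\eta(d\vartheta\mid y)
-\E\big[g_n(y,\theta)\lambda(\eta_0R_n(y,\theta))\big]\Big|\le\epsilon
\]
for all measurable $g_n$ with values in $[0,1]$.
\end{lemma}
\begin{proof}
Write $\tilde R=\eta_0R_n$. By the definition of tempering, $d\pi_\eta/d\pi_{\eta_0}=b_n(y)L_t(\tilde R)$ for some
$b_n(y)$. Choose a continuous, compactly supported $\zeta:\R\to[0,1]$ with $\E\zeta(R/t)\ge1-\epsilon$, and put
$\lambda=\zeta L_t$. Then $\int\zeta(\tilde R)\,d\pi_\eta=b_n\int\lambda(\tilde R)\,d\pi_{\eta_0}$. By (W), both
integrals tend in probability to $\E\zeta(R/t)=\E\lambda(R)>0$, so $b_n\to1$. Hence
\[
\int g_n\zeta(\tilde R)\,d\pi_\eta=\int g_n\lambda(\tilde R)\,d\pi_{\eta_0}+o_{\Prob}(1),\qquad
0\le\int g_n\{1-\zeta(\tilde R)\}\,d\pi_\eta\le\epsilon+o_{\Prob}(1).
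\]
All terms are bounded. Take expectations, and use (C) to replace $\pi_{\eta_0}$ by $w(\cdot\mid y)$.
\end{proof}

\section{All limit laws of the $p$-value curve}
Call $(V,R,U)$ an \emph{admissible triple} if $V$ is a random vector, $R\sim\chi^2_d$ is independent of $V$, and
$U\sim\Unif$. The dependence of $U$ on $(V,R)$ is unrestricted. The triple defines the random curve
\begin{equation}\label{eq:curve}
p_\infty(\eta)=\E\big[\,U\,L_{\eta/\eta_0}(R)\mid V\,\big].
\end{equation}

\begin{theorem}\label{thm:all}
Assume \textup{(C)} and \textup{(W)}, and let $\G$ be a finite grid.
\begin{enumerate}
\item[\textup{(a)}] For any valid check, every subsequential limit law of $(p_n(\eta))_{\eta\in\G}$ is the law of
$(p_\infty(\eta))_{\eta\in\G}$ for some admissible triple.
\item[\textup{(b)}] If \textup{(P)} also holds, then for every admissible triple there is a valid check with
$(p_n(\eta))_{\eta\in\G}\Rightarrow(p_\infty(\eta))_{\eta\in\G}$.
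\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\mathbf p_n=(p_n(\eta))_{\eta\in\G}$. By (C) and (W), the conditional law of $\eta_0R_n(y,\theta)$ given $y$
tends in probability to $\chi^2_d$. Pass to a further subsequence along which
$(\mathbf p_n,\eta_0R_n,U_n)\Rightarrow(V,R,U)$. Since $\mathbf p_n$ is a function of $y$, the limit $R$ is
$\chi^2_d$ and independent of $V$. Validity makes $U$ uniform, so the triple is admissible.

Let $\varphi:[0,1]^\G\to[0,1]$ be continuous, and apply Lemma~\ref{lem:tilt} to $g_n=\varphi(\mathbf p_n)u_n$. Its
two expectations are $\E[\varphi(\mathbf p_n)p_n(\eta)]$ and $\E[\varphi(\mathbf p_n)U_n\lambda(\eta_0R_n)]$.
Letting $n\to\infty$ and then $\epsilon\to0$ gives
\[
\E[\varphi(V)V_\eta]=\E[\varphi(V)\,U\,L_{\eta/\eta_0}(R)].
\]
As $\varphi$ is arbitrary, the coordinate $V_\eta$ equals $p_\infty(\eta)$ almost surely.

(b) One may assume $V\sim\Unif$: write $V$ as a function of a uniform variable, and generate $(R,U)$ from its
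conditional law given $V$. Put $W=G(R)$, so that $(V,W)$ is uniform on the unit square.

\emph{Step 1: replacing $U$ by a function of $(V,W)$.} Divide the square into $k^2$ equal square cells. On a cell
$C$, let $q_C$ be the quantile function of $U$ given $(V,W)\in C$, and set $g_k(v,x)=q_C(kx\bmod1)$. Given the
cell, $g_k(V,W)$ has the same law as $U$. Hence $g_k(V,W)\sim\Unif$. The function $g_k$ is a step function of $v$,
and it is piecewise monotone, so almost everywhere continuous, in $x$.

Let $\psi=\E[U\mid V,W]$, and let $\psi_k$ be its average over each cell. Let
$\Lambda=L_{\eta/\eta_0}(G^{-1}(W))$, and let $\Lambda_k$ be its average over each of the $k$ intervals for $W$. By
construction $\E[(g_k-\psi_k)\Lambda_k\mid V]=0$. Therefore the curve $p^{(k)}(\eta;V)=\E[g_k\Lambda\mid V]$ satisfies
\[
\E\big|p^{(k)}(\eta;V)-p_\infty(\eta)\big|\le\E|\Lambda-\Lambda_k|+\E\big[|\psi_k-\psi|\Lambda\big]\to0
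\qquad(k\to\infty),
\]
because cell averages converge in $L^1$ and $|\psi_k-\psi|\le1$.

\emph{Step 2: the check.} Fix $k$ and take $D_n=-g_k(V_n,G(S_n))$. By (P), for $w$-almost every $\theta$, the law
of $-D_n(y',\theta)$ under $P_\theta$ tends to $\Unif$. Its Kolmogorov distance $\epsilon_n(\theta)$ from $\Unif$
thus tends to zero, and both $u_n$ and $U_n$ lie within $\epsilon_n(\theta)$ of $-D_n(y,\theta)$.

Under $\Prob$, $(V_n,\eta_0R_n)\Rightarrow\Unif\otimes\chi^2_d$ as in (a), and $S_n-\eta_0R_n\to0$. So the check is
valid, and $|u_n-g_k(V_n,G(\eta_0R_n))|\to0$ in probability. By Lemma~\ref{lem:tilt}, the $\pi_\eta$-integral of this
error also tends to zero in probability. Applying (W) on each of the $k$ intervals for $V_n$ now gives
$p_n(\eta)=p^{(k)}(\eta;V_n)+o_{\Prob}(1)$ for every $\eta$. Hence
$\mathbf p_n\Rightarrow(p^{(k)}(\eta;V))_{\eta\in\G}$. Weak convergence is metrisable, so letting $k=k_n\to\infty$
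slowly enough preserves validity and gives the required limit.
\end{proof}

In the next two corollaries the discrepancy may even be chosen separately for each $\eta$, since the upper bounds
use Theorem~\ref{thm:all} only on one-point grids. The bounds are approached without this freedom.

\begin{corollary}[power envelope]\label{cor:env}
Assume \textup{(C)} and \textup{(W)}, and let $a(\eta)=F_d(\min\{\eta/\eta_0,\eta_0/\eta\})$. Every valid check satisfies
\begin{equation}\label{eq:env}
\limsup_n\Prob\{p_n(\eta)\le\alpha\}\le\min\{1,\alpha/a(\eta)\}.
\end{equation}
Under \textup{(P)}, the right side is the supremum of $\liminf_n\Prob\{p_n(\eta)<\alpha\}$ over valid checks.
\end{corollary}
\begin{proof}
Put $t=\eta/\eta_0$, and let $R'$ be an independent copy of $R$. Then
\begin{equation}\label{eq:F}
\E[L_t(R)\{1-G(R)\}]=\E[L_t(R)\one\{R<R'\}]=\Prob(R/t<R')=F_d(t).
\end{equation}
The function $L_t$ increases for $t<1$, decreases for $t>1$ and equals $1$ for $t=1$. In each case \eqref{eq:F}
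gives $\frac12\E\min\{L_t(R),L_t(R')\}=a(\eta)$.

For a limit \eqref{eq:curve}, let $A=\{p_\infty(\eta)\le\alpha\}$ and $\beta=\Prob(A)$. The event $A$ is determined
by $V$, so it is independent of $R$. Lemma~\ref{lem:rearr} with $X=\one_AL_t(R)$ yields
\[
\alpha\beta\ge\E[\one_A\,p_\infty(\eta)]=\E[\one_AL_t(R)U]\ge\beta^2a(\eta).
\]
The portmanteau theorem gives \eqref{eq:env}.

For sharpness, take $\beta<\min\{1,\alpha/a(\eta)\}$ and $V$ uniform. Let
\begin{equation}\label{eq:extremal}
U=\beta\{1-G(R)\}\ \text{ if }V\le\beta,\qquad U=V\ \text{ otherwise}.
\end{equation}
This triple is admissible. By \eqref{eq:F}, $p_\infty(\eta)=\beta F_d(t)$ on $\{V\le\beta\}$, which is below
$\alpha$ if $t\le1$. If $t>1$, replace $1-G$ by $G$. Now apply Theorem~\ref{thm:all}(b).
\end{proof}

\begin{corollary}[the level must be one half]\label{cor:half}
Assume \textup{(C)} and \textup{(W)}.
\begin{enumerate}
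\item[\textup{(a)}] If a valid check identifies $\eta_0$ at level $\alpha$, then $\alpha=\frac12$. Under
\textup{(P)}, some valid check does so at $\alpha=\frac12$.
\item[\textup{(b)}] Assume \textup{(P)}. Let $\alpha<\frac12$, and let $\eta_-<\eta_0$ be consecutive points of $\G$.
The supremum over valid checks of $\limsup_n\Prob(\eta^\star=\eta_0)$ equals $\min\{1,\alpha/F_d(\eta_-/\eta_0)\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By \eqref{eq:env}, $\alpha\ge a(\eta)$ for all $\eta<\eta_0$, so $\alpha\ge\frac12$. The check $-D_n$ is also
valid and has $p$-value $1-p_n$. Thus $1-\alpha\ge a(\eta)$ for all $\eta>\eta_0$, so $\alpha\le\frac12$. Conversely,
\eqref{eq:extremal} with $\beta=1$ gives the curve $F_d(\eta/\eta_0)$. Step 2 of the proof of Theorem~\ref{thm:all},
with $1-x$ in place of $g_k(v,x)$, realises it for all $\eta$ at once.

(b) Selecting $\eta_0$ requires rejecting $\eta_-$, so \eqref{eq:env} gives the upper bound. For the lower bound,
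use \eqref{eq:extremal} with $2\alpha<\beta<\min\{1,\alpha/F_d(\eta_-/\eta_0)\}$. On $\{V\le\beta\}$ the curve
$\beta F_d(\eta/\eta_0)$ is below $\alpha$ for $\eta\le\eta_-$ and above $\alpha$ at $\eta_0$.
\end{proof}

\begin{remark}[a fixed true parameter]\label{rem:fixed}
In the setting of Lemma~\ref{lem:model}, suppose that (W) holds under $P_\theta$ for $\pi$-almost every $\theta$.
Then, for every check and every $\eta$,
\[
\liminf_nP_\theta\{p_n(\eta)\le\alpha\}\le\alpha/F_d(\min\{\eta,1/\eta\})
\qquad\text{for $\pi$-almost every }\theta .
\]
Otherwise, let $w$ be $\pi$ conditioned on the exceptional set; Fatou's lemma then contradicts \eqref{eq:env}.
Applying this to $\pm D_n$ and rational $\eta$ shows that, for $\alpha\ne\frac12$, any given check identifies
$\eta_0=1$ at most on a $\pi$-null set of parameters. So at such a level no check whatever is consistent over a
class of data-generating laws that includes the model.
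\end{remark}

\section{Data-only discrepancies: the same laws at every learning rate}
Many checks use a \emph{statistic}, $D_n(y,\theta)=T_n(y)$. Tempering changes the law of the replicate by a
non-vanishing amount, so one might expect a well-chosen statistic to detect it. In regular models, the possible
behaviour of the $p$-value does not change at all. Regularity here means the following Bernstein--von Mises
condition.
\begin{itemize}
\item[(B)] The parameter set $\Theta\subset\R^d$ is open, $\pi$ has a positive density, and $I(\theta)$ is continuous
and positive definite. There are an estimator $\that\in\Theta$ and a statistic $V_n\in[0,1]$ such that, under every
$P_\theta$ and for every $\eta>0$,
\[
(V_n,\sqrt n(\that-\theta))\Rightarrow\Unif\otimes N(0,I(\theta)^{-1}),\qquad
\|\pi_\eta(\cdot\mid y)-\phi_\eta(\cdot\mid y)\|_1\to0\ \text{ in probability},
\]
where $\phi_\eta(\cdot\mid y)$ is the density of $N(\that,\{n\eta I(\that)\}^{-1})$.
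\end{itemize}

\begin{theorem}\label{thm:stat}
Assume \textup{(B)}. Let $y\mid\theta\sim P_\theta$, let $w$ be any probability density on $\Theta$, and fix any
$\eta>0$. For every sequence of statistics, all subsequential limit laws of $p_n(\eta)$ are sub-uniform.
Conversely, every sub-uniform law is the limit law of $p_n(\eta)$ for some sequence of statistics.
\end{theorem}
\begin{proof}
\emph{Step 1: reduction.} Let $M$ be the marginal law of $y$. It suffices for the first claim to show that, for any
sets $A_n$ of data values,
\begin{equation}\label{eq:key}
\E[\one_{A_n}p_n(\eta)]\ge\tfrac12M(A_n)^2-o(1).
\end{equation}
Indeed, taking $A_n$ to be the whole space, for both $T_n$ and $-T_n$, gives $\E p_n\to\frac12$. Taking
$A_n=\{p_n\le x\}$ gives $\E(x-p_n)_+\le xM(A_n)-\frac12M(A_n)^2+o(1)\le x^2/2+o(1)$ for $x\in[0,1]$. These two
properties of the limit characterise sub-uniformity. Both sides of \eqref{eq:key} are Lipschitz in $w$ for the
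$L^1$ norm, uniformly in $n$. So $w$ may be taken continuous and positive.

\emph{Step 2: the replicate kernel is nearly a Gram kernel.} Let $\omega(y,y')$ be $1$, $\frac12$ or $0$ according as
$T_n(y')$ is greater than, equal to or less than $T_n(y)$. By Bayes' formula,
\begin{equation}\label{eq:kernel}
p_n(\eta)\ge\int\omega(y,y')k(y,y')\,M(dy'),\qquad
k(y,y')=\int\frac{\pi_\eta(\theta\mid y)\,w(\theta\mid y')}{w(\theta)}\,d\theta .
\end{equation}
Fix a compact $C\subset\Theta$ and $K<\infty$. Let $B_n$ be the set of $y$ for which $\that\in C$,
$\|\pi_\eta-\phi_\eta\|_1\le\epsilon_n$ and $\|w(\cdot\mid y)-\phi_1\|_1\le\epsilon_n$. By (B) and
Lemma~\ref{lem:model}, one can choose $\epsilon_n\to0$ so that $\liminf M(B_n)$ is at least the $w$-mass of the
interior of $C$.

Define $\kappa$ by $2/\kappa=1+1/\eta$. Let $\bar\phi(\xi\mid y)=\phi_\kappa(\xi\mid y)\one\{|\xi-\that|\le K/\sqrt n\}$,
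and put
\[
k_0(y,y')=\int\frac{\bar\phi(\xi\mid y)\,\bar\phi(\xi\mid y')}{w(\xi)}\,d\xi .
\]
The claim is that $k\ge(1-o(1))k_0$ uniformly on $B_n\times B_n$. Write $\that'=\that(y')$. Only pairs with
$|\that-\that'|\le2K/\sqrt n$ matter, since $k_0=0$ otherwise. Let $\gamma$ be the
$N(0,(1+1/\eta)\{nI(\that)\}^{-1})$ density at $\that-\that'$. Uniformly over such pairs, $\gamma\asymp n^{d/2}$.
Gaussian convolution and the continuity of $I$ give
\[
\int\phi_\eta(\theta\mid y)\phi_1(\theta\mid y')\,d\theta=(1+o(1))\gamma,\qquad
\int\phi_\kappa(\xi\mid y)\phi_\kappa(\xi\mid y')\,d\xi=(1+o(1))\gamma .
\]
The second relation implies $k_0\le(1+o(1))\gamma/w(\that)$. The first remains true when the integral is restricted
to the ball $|\theta-\that|\le n^{-1/4}$, on which $w(\theta)/w(\that)\to1$ uniformly. For non-negative numbers,
$ab\ge a_0b_0-a_0|b-b_0|-b_0|a-a_0|$. Apply this on the ball, with $a_0,b_0$ the two Gaussian densities, which are
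$O(n^{d/2})$. The result is $k\ge(1-o(1))\gamma/w(\that)-O(n^{d/2}\epsilon_n)$, which proves the claim.

\emph{Step 3: symmetrisation.} Put $A=A_n\cap B_n$ and $m(\xi)=\int_A\bar\phi(\xi\mid y)M(dy)$. The kernel $k_0$ is
symmetric, and $\omega(y,y')+\omega(y',y)=1$. So \eqref{eq:kernel} and the Cauchy--Schwarz inequality give
\[
\E[\one_{A_n}p_n]\ge\frac{1-o(1)}2\iint_{A\times A}k_0\,dM\,dM
=\frac{1-o(1)}2\int\frac{m^2}{w}\ge\frac{1-o(1)}2\Big(\int m\Big)^2 .
\]
Here $\int m\ge(1-\delta_K)M(A)$, where $\delta_K\to0$ as $K\to\infty$ for fixed $C$. Letting $K\to\infty$ and then
$C\uparrow\Theta$ proves \eqref{eq:key}.

\emph{Step 4: attainment.} By the theorem of \citet{strassen1965}, a sub-uniform law is the law of $\E[U\mid V]$ for
some coupling of two uniform variables. Divide $[0,1]$ into $N$ equal intervals. Let $x$ be the step function equal
on each interval to $\frac12+(1-1/N)\E[U-\frac12\mid V\in\text{interval}]$. Then $x(V)\to\E[U\mid V]$ in $L^1$ as
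$N\to\infty$. By a diagonal argument, it suffices to attain the law of $x(V)$ for fixed $N$.

Let $V'$ be an independent copy of $V$, and let $\Psi(z)=\int_0^z(\Phi-\frac12)$, where $\Phi$ is the standard normal
distribution function. Note that $\Psi(z)\ge|z|/2-1$. For step functions $h$ on the same intervals, define
\[
\mathcal H(h)=\E[\{x(V)-\tfrac12\}h(V)]+\tfrac12\E\Psi\big(h(V)-h(V')\big).
\]
This is unchanged by adding a constant to $h$. Lemma~\ref{lem:rearr}, applied to $h(V)-\min h$, gives
$\E[(U-\frac12)h(V)]\ge-\frac14\E|h(V)-h(V')|$. Hence $\mathcal H(h)\ge\E|h(V)-h(V')|/(4N)-\frac12$, and
$\mathcal H$ has a minimiser. Its first-order conditions read $x(v)=\E\Phi(h(V')-h(v))$.

With this $h$, put $\sigma(\theta)^2=\{I(\theta)^{-1}\}_{11}$ and $c=\sqrt{1+1/\eta}$, and take
\[
T_n=\sqrt n\,\that_1+c\,\sigma(\that)\,h(V_n).
\]
By (B), under $P_\theta$ the variable $T_n(y')-\sqrt n\theta_1$ converges in law to $\sigma(\theta)\{Z+ch(V')\}$,
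with $Z\sim N(0,1)$ independent of $V'$. So $u_n(y,\theta)$ is within some $e_n(\theta)\to0$, $e_n\le1$, of
\[
\int_0^1\Phi\Big(\frac{\sqrt n(\theta_1-\that_1)}{\sigma(\theta)}+c\,h(v')
-c\,\frac{\sigma(\that)}{\sigma(\theta)}h(V_n)\Big)dv' .
\]
Now $\E\int e_n(\theta)\,w(d\theta\mid y)=\int e_n\,dw\to0$. Both $w(\cdot\mid y)-\phi_1$ and $\pi_\eta-\phi_\eta$ are
negligible in $L^1$, and the ratio $\phi_\eta/\phi_1$ has a fixed law under $\phi_1$. Hence $\int e_n\,d\pi_\eta\to0$
in probability. Under $\phi_\eta$, the first term inside $\Phi$ is asymptotically $N(0,1/\eta)$. Integrating gives
$p_n(\eta)=\int_0^1\Phi(h(v')-h(V_n))\,dv'+o_{\Prob}(1)=x(V_n)+o_{\Prob}(1)$.
\end{proof}

\begin{corollary}[statistics cannot locate the rate]\label{cor:stat}
In the setting of Theorem~\ref{thm:stat}, every sequence of statistics satisfies
\[
\liminf_n\Prob(\eta^\star=\min\G)\ge1-2\alpha,
\]
however small $\min\G$ is. If the statistics identify $\eta_0=1$ at level $\frac12$, then $p_n(\eta)\to\frac12$ in
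probability for every $\eta\ne1$, so the limiting curve is flat.
\end{corollary}
\begin{proof}
Use \eqref{eq:key} at $\eta=\min\G$ with $A_n=\{p_n(\eta)<\alpha\}$. For the second claim, $p_n(\eta)$ lies on one
side of $\frac12$ with probability tending to one, while its mean tends to $\frac12$.
\end{proof}

\begin{remark}[a question of Rubin-Delanchy and Lawson]
\citet[Section 2.1]{rdl2015} raise the question whether statistics can produce every sub-uniform law. They cannot
do so exactly. For $\eta=1$ and $w=\pi$, the pair $(y,y')$ is exchangeable, and so
\[
\E[(p-\tfrac12)\arctan T(y)]=-\tfrac14\E|\arctan T(y)-\arctan T(y')|.
\]
This excludes $p\equiv\frac12$ unless data and replicate are almost surely tied. Theorem~\ref{thm:stat} shows that
statistics do produce every sub-uniform law in the limit, in any single regular model.
\end{remark}

\section{Misspecified models: a check that identifies the rate}\label{sec:score}
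By Corollaries~\ref{cor:half} and~\ref{cor:stat}, a useful check must run at level $\frac12$ and must involve the
parameter. Let $y_1,\dots,y_n$ be i.i.d.\ from an arbitrary law $Q$, and let $s(x,\theta)\in\R^d$ be the model score
of one observation. Consider the self-normalised score
\begin{equation}\label{eq:score}
S_n(y,\theta)=\Big(\sum_is(y_i,\theta)\Big)^{\!\top}\Big(\sum_is(y_i,\theta)s(y_i,\theta)^\top\Big)^{\!+}
\Big(\sum_is(y_i,\theta)\Big),
\end{equation}
where $+$ denotes the pseudo-inverse. This is the classical robust score statistic \citep{boos1992}. Assume the
following on a neighbourhood $\mathcal N$ of the pseudo-true value $\theta^*$.
\begin{itemize}
\item[(M1)] The score is continuously differentiable in $\theta$, and $\E_Q\sup_{\mathcal N}(|s|^2+|\nabla s|)<\infty$.
At $\theta^*$, the matrices $J=-\E_Q\nabla s$ and $K=\E_Q\,ss^\top$ are positive definite.
\item[(M2)] An estimator $\that\to\theta^*$ solves the score equation with probability tending to one. For each
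$\eta$, the $\pi_\eta$-law of $\sqrt n(\theta-\that)$ tends weakly, in probability, to $N(0,(\eta J)^{-1})$.
\item[(M3)] Under the model at $\theta\in\mathcal N$, the score has mean zero, uniformly bounded third absolute
moments, and a positive definite covariance that is continuous in $\theta$.
\end{itemize}
Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $K^{-1}J$. For each linear functional of $\theta$, one rate
matches the posterior variance to the sandwich variance, and these rates fill the interval $[\lambda_1,\lambda_d]$.
A single rate $\eta_0$ calibrates all functionals exactly when $J=\eta_0K$.

\begin{theorem}\label{thm:score}
Under \textup{(M1)--(M3)}, the check $D_n=S_n$ satisfies, for every $\eta>0$,
\[
p_n(\eta)\to\bar p(\eta)=\Prob\Big(\eta R>\sum_{j=1}^d\lambda_jZ_j^2\Big)\quad\text{in $Q$-probability},
\]
where the $Z_j$ are independent standard normal variables, independent of $R$. At level $\frac12$ the check
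identifies the unique root of $\bar p(\eta)=\frac12$, which lies in $[\lambda_1,\lambda_d]$. If $J=\eta_0K$, then
$\bar p(\eta)=F_d(\eta/\eta_0)$ and the root is $\eta_0$.
\end{theorem}
\begin{proof}
Let $\theta_n\to\theta^*$ and $y'\sim P_{\theta_n}$. By (M3), Lyapunov's central limit theorem and the weak law for
triangular arrays give $S_n(y',\theta_n)\Rightarrow\chi^2_d$. The distribution functions therefore converge to $G$
uniformly, and uniformly over $\theta$ in any shrinking neighbourhood of $\theta^*$. By (M2),
\[
p_n(\eta)=\int\{1-G(S_n(y,\theta))\}\,\pi_\eta(d\theta\mid y)+o_Q(1).
\]
Put $\theta=\that+h/\sqrt n$. By (M1), the uniform law of large numbers and the score equation,
\[
n^{-1/2}\sum_is(y_i,\theta)=-Jh+o_Q(1),\qquad n^{-1}\sum_is(y_i,\theta)s(y_i,\theta)^\top=K+o_Q(1),
\]
uniformly for bounded $h$. Thus $S_n(y,\theta)=h^\top JK^{-1}Jh+o_Q(1)$. For $h\sim N(0,(\eta J)^{-1})$, this
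quadratic form has the law of $\eta^{-1}\sum_j\lambda_jZ_j^2$, which gives the limit. The function $\bar p$ is
continuous and strictly increasing, and $F_d(\eta/\lambda_d)\le\bar p(\eta)\le F_d(\eta/\lambda_1)$. The remaining
claims follow.
\end{proof}

When $J=\eta_0K$, the same expansion gives $S_n-\eta_0R_n\to0$ on $n^{-1/2}$-neighbourhoods of $\that$, with
$c_n=\log f_{\that}(y)$. So \eqref{eq:score} serves as the pivot in (P). It is also extremal. At level $\alpha$ it
rejects, with probability tending to one, every $\eta<\eta_0$ with $F_d(\eta/\eta_0)<\alpha$. By
Corollary~\ref{cor:env}, no valid check does this at any $\eta<\eta_0$ with $F_d(\eta/\eta_0)>\alpha$.

\section{Growing dimension and informative priors}
For $t<1$, $F_d(t)\to0$ as $d\to\infty$, so the envelope loosens in high dimension. In the known-variance model of
\citet{le2026}, the point at which other levels become usable can be found exactly. Let
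$y\sim N(X\beta,\sigma_0^2I)$ with prior $\beta\sim N(0,\Sigma)$. The dimension of $\beta$ and the quantities $X$,
$\Sigma$, $\sigma_0$ may all vary with $n$. The smoother matrix is
$H=X\Sigma X^\top(X\Sigma X^\top+\sigma_0^2I)^{-1}$, and $\tr H$ is the effective dimension.

\begin{theorem}\label{thm:gauss}
Let $y$ follow the prior predictive law, so that $\eta_0=1$, and let $\alpha\ne\frac12$.
\begin{enumerate}
\item[\textup{(a)}] Some check identifies $\eta_0$ at level $\alpha$ if and only if $\tr H\to\infty$. In that case
$D=\|y-X\beta\|^2-\|y-Hy\|^2$ does so at every level.
\item[\textup{(b)}] Some statistic identifies $\eta_0$ at level $\alpha$ if and only if $\tr\{H^4(I-H)\}\to\infty$.
In that case $T=y^\top H^2(I-H)y$ does so at every level.
\end{enumerate}
Necessity holds even if the discrepancy may depend on $\eta$.
\end{theorem}
\begin{proof}
Scale so that $\sigma_0=1$, and diagonalise $X\Sigma X^\top$. Draw $y$, then $\beta\sim\pi_\eta(\cdot\mid y)$, then
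$y'$. The coordinates $(z,\mu,z')$ of $(y,X\beta,y')$ are independent across eigen-directions. In a direction with
eigenvalue $s$, put $h=s/(1+s)$ and $v=s/(1+\eta s)$. Then
\[
z\sim N(0,1+s),\qquad\mu\mid z\sim N(\eta vz,v),\qquad z'\mid\mu,z\sim N(\mu,1).
\]
Direct calculation gives
\begin{equation}\label{eq:moments}
\E(z-\mu)^2-1=(1-\eta)\frac{2s+\eta s^2}{(1+\eta s)^2},\qquad
\delta:=\Var z-\Var z'=(1-\eta)\frac{\eta s^2}{(1+\eta s)^2}.
\end{equation}
Directions with $s=0$ contribute nothing below. Implied constants are uniform in $s$, and in $\eta$ on compact
subsets of $(0,\infty)$.

\emph{Necessity.} Identification forces $\limsup\E p_n(\eta)\le\alpha$ for $\eta<1$ and
$\liminf\E p_n(\eta)\ge\alpha$ for $\eta>1$. Since $\alpha\ne\frac12$, it suffices to prove
\begin{equation}\label{eq:lip}
|\E p_n(\eta)-\tfrac12|=O\big(|\eta-1|\sqrt{e_n}\big),
\end{equation}
where $e_n$ is the relevant trace. Indeed, if $e_n$ were bounded along a subsequence, \eqref{eq:lip} would give a
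contradiction for $\eta$ near $1$.

For (a), any discrepancy has mean $p$-value exactly $\frac12$ when $\pi_1$ is used. In each direction, the variance
ratio of $\pi_\eta$ to $\pi_1$ is $v/h=1+O(|\eta-1|h)$. The expected squared standardised shift in the mean is
$(\eta v-h)^2(1+s)/h=(\eta-1)^2s/(1+\eta s)^2$. The law of $\beta$ given $X\beta$ does not depend on $\eta$. So the
expected Kullback--Leibler divergence of $\pi_\eta$ from $\pi_1$ is $O((\eta-1)^2\tr H)$, and Pinsker's inequality
gives \eqref{eq:lip}.

For (b), $|2\E p_n-1|$ is at most the total variation distance between the laws of $(y,y')$ and $(y',y)$. The
covariance matrix of $(z,z')$ has determinant $(1+s)(1+v)$. The divergence between the laws of $(z,z')$ and
$(z',z)$ is therefore $\delta^2/\{2(1+s)(1+v)\}=O((\eta-1)^2h^4(1-h))$. Sum over directions and apply Pinsker's
inequality again.

\emph{Sufficiency.} Fix $\eta\ne1$, and let $\Delta$ be the observed discrepancy minus the replicated one. It is
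enough to show that $\E\Delta/(1-\eta)\asymp e_n$ and $\Var\Delta=O(e_n)$. Chebyshev's inequality then gives
$\E p_n(\eta)\to0$ for $\eta<1$ and $\E p_n(\eta)\to1$ for $\eta>1$.

For (a), one direction contributes $(z-\mu)^2-(1-h)^2z^2=(\mu-hz)\{\mu-(2-h)z\}$ to $D$. Its second moment is $O(h)$.
For $s\ge1$ this follows from the left side, where $z-\mu$ and $(1-h)z$ have bounded variance. For $s\le1$ it
follows from the right side, whose factors have variances $O(s)$ and $O(1)$. The same holds with $z'$ in place of
$z$. By \eqref{eq:moments}, the contribution to $\E\Delta/(1-\eta)$ is
$\{2s+\eta(s^2-h^2)\}/(1+\eta s)^2\asymp h$.

For (b), one direction contributes $h^2(1-h)(z-z')(z+z')$ to $\Delta$. Its mean is $h^2(1-h)\delta$, and
$\delta/(1-\eta)\asymp h^2$. Its variance is $O(h^4(1-h))$, because $\Var(z-z')=O(1)$ and
$\Var(z+z')=O(1/(1-h))$.
\end{proof}

The trace in (b) is driven by directions in which prior and likelihood have comparable strength. A statistic thus
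sees the learning rate only through the pull of the prior. The discrepancy in (a) is, up to a constant and a scale
factor, the negative log-likelihood centred at its untempered posterior mean. The centring is recomputed for each
replicate.

\section{Numerical implications for selection}
Table~\ref{tab:1} evaluates the results at the level $\alpha=0.10$ used by \citet{zafar2024}. Its entries come from
the $F$ distribution and involve no simulation. Put $t_d=F_d^{-1}(0.10)$. No valid check can reject a rate in
$(t_d\eta_0,\eta_0]$ with probability tending to one. At the lower end of this range, credible intervals are too wide
by the factor $t_d^{-1/2}$.

\begin{table}[!htbp]\centering
\begin{tabular}{lccccccc}\toprule
Dimension $d$&1&2&3&5&10&20&120\\\midrule
Threshold $t_d$&0.025&0.11&0.19&0.29&0.43&0.56&0.79\\
Width factor $t_d^{-1/2}$&6.3&3.0&2.3&1.9&1.5&1.3&1.1\\
Best probability of $\eta^\star=1$&0.21&0.21&0.21&0.22&0.23&0.25&0.35\\\bottomrule
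\end{tabular}
\caption{Limits over all discrepancies at $\alpha=0.10$. The last row is $0.1/F_d(0.9)$, from
Corollary~\ref{cor:half}(b), for a correct model and the grid $\{0.1,0.2,\dots,1\}$.}\label{tab:1}
\end{table}

On this grid, consistent selection requires $F_d(0.9)\le0.1$, which means roughly $600$ or more parameters. This is
compatible both with the low-dimensional failure found by \citet{le2026} and with the encouraging high-dimensional
experiments of \citet{zafar2024}.

\section{A practical rule, and discussion}
\paragraph{Choosing the level and the discrepancy.} Before fitting, compare $F_d^{-1}(\alpha)$ with the ratios of
consecutive grid points. Where a ratio $\eta_-/\eta_0$ is larger, no valid discrepancy resolves that step of the
grid, however much data are collected. Theorem~\ref{thm:score} supplies the remedy, which is to use
\eqref{eq:score} at level $\frac12$. This discrepancy is the squared length of the projection of $(1,\dots,1)^\top$
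onto the columns of the $n\times d$ score matrix. It needs no Hessian, no optimisation and no refitting to
replicates.

\paragraph{Relation to earlier results.} At $\eta=\eta_0$, formula \eqref{eq:curve} reduces to the representation
$\E[U\mid V]$ of \citet{meng1994} and \citet{rdl2015}, and \eqref{eq:env} reduces to the $2\alpha$ bound. The
construction \eqref{eq:extremal} is in the spirit of the extremal example of \citet{ruschendorf1982}.
\citet{hjort2006} derived an $F_{1,1}$ formula for an untempered normal mean, and the limit $\frac12$ for Wald-type
discrepancies. The clustering at $\frac12$ that they describe is what makes identification possible here.

Step 4 of the proof of Theorem~\ref{thm:stat} borrows from paired comparisons the idea of fitting a strength model
to a majorised score sequence \citep{joe1988,aldous2022}. \citet{mclatchie2024} show that tempering becomes
invisible in the predictive law of a single new observation. Theorem~\ref{thm:stat} has a different cause. The law
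of a full replicate does depend on $\eta$, but data and replicate remain asymptotically exchangeable.

\paragraph{Scope and limitations.} The theorems concern the standard $p$-value \eqref{eq:p}. \citet{zafar2024} and
\citet{le2026} evaluate the observed log-likelihood at the posterior mean instead. The two versions differ by
$o_{\Prob}(1)$ whenever this substitution changes the log-likelihood by $O_{\Prob}(1)$ and the replicated
log-likelihood obeys a non-degenerate central limit theorem on the scale $\sqrt n$. Other plug-in checks are not
covered.

Under fixed misspecification, Theorem~\ref{thm:all} assumes validity. Some restriction is unavoidable there,
because a discrepancy that separates the data from all replicates can return $0$ or $1$ at will. The impossibility
statement of Remark~\ref{rem:fixed} needs no such assumption. Theorem~\ref{thm:gauss} takes the prior to be correct,
and the corresponding thresholds for non-Gaussian models of growing dimension are not determined here. Finally, the
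target throughout is calibrated uncertainty about the parameter. A rate chosen for finite-sample prediction may
differ.

\end{document}
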